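# BORROWING ABSOLUTE RISK WITHOUT DISTORTING RELATIVE RISK IN CONTINUOUS-TIME SURVIVAL DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

External survival models often rank patients correctly while misjudging their absolute risk. Probability-scale distillation methods such as BayCSD transfer both kinds of information from a teacher's reporting grid to a continuous-time student. We ask whether the student must keep the hazard ratios on which its teacher and its data agree. It need not: under covariate-dependent censoring, BayCSD can reverse them with unlimited data. We then determine exactly what a distillation criterion needs to avoid this. Suppose the teacher reports one horizon and the student has $J$ baseline pieces. Among smooth criteria that examine $m$ subjects at a time and fit $p$ auxiliary parameters, one that transfers absolute risk and always preserves shared hazard ratios exists if and only if $m(p+1)\ge J$. For arbitrary partitions, the threshold is given by the Paturi–Pudlák outer dimension of the row space of their overlap matrix. Below it, every criterion is distorted for almost every censoring design, and for one horizon we find the exact minimax distortion. Our constructions preserve hazard ratios for any risk-function class, borrowing weight, and amount of miscalibration. The threshold is also necessary for recovering pooled-data precision from a teacher trained on the target population, and one of our constructions attains that precision.

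## 1 INTRODUCTION

A survival model moved to a new population often keeps its relative risks and loses its calibration. A small target cohort may still benefit from the model's absolute risks, accepting some bias in the baseline hazard in return for lower variance. One would expect that bias to stay in the baseline. If the teacher and the target population assign the same hazard ratio to a covariate, combining them should not change it.

BayCSD (Anonymous, 2027) makes this expectation concrete. It adds a masked Bernoulli divergence on the teacher's grid to a continuous-time likelihood, and it lets that grid differ from the student's baseline partition. In its calibration-shift experiment, the teacher's hazard is multiplied by 1.5 and 96% of the gain in concordance survives. Censoring in that experiment is independent of the covariates. The model also permits censoring that depends on them, as happens when sites or treatments enter a registry at different dates.

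In that setting the expectation fails, and changing the mask or the divergence does not in general restore it. A coarse teacher constrains a sum of baseline rates. The likelihood decides which rates absorb the correction, and each rate is estimated from a different risk set. A criterion evaluated on one subject at a time cannot account for the composition of all these risk sets.

We call a criterion **neutral** if it preserves the hazard ratios shared by teacher and target. We make four contributions. First, we compute the distortion of BayCSD in an explicit example. Second, we construct two neutral criteria that still transfer absolute risk. Third, we prove a matching lower bound, which gives the exact trade-off between batch size and auxiliary parameters for every pair of partitions. Fourth, we quantify the cost of falling below this threshold, in bias and in lost precision.

## 2 RELATED WORK

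**Baseline heterogeneity in survival transfer.** Risk-set distillation (D. Wang et al., 2026; Deng et al., 2026) and offset methods (S. Wang et al., 2026) protect relative risks by discarding the teacher's baseline. Huang et al. (2016) and Jeon et al. (2026) use external survival probabilities and allow a free parameter for the difference between baselines. With one reported horizon, such a parameter absorbs the teacher's baseline level. BayCSD retains that level. Its theory gives the first-order displacement under mismatch, but does not ask when the displacement stays out of the risk function. Efficient rules for fusing summary statistics with individual data are known (Hu et al., 2022), and Proposition 3(b) is in their spirit. We know of no earlier result on which distillation losses can be neutral or efficient.

**Losses that use several observations.** The expectation of an $m$-observation kernel is a polynomial of degree $m$ in the sampling law (Halmos, 1946). Casalaina-Martin et al. (2017) used this to study the trade-off between observations and reported parameters in property elicitation, with lower bounds on observations for scalar reports. Zeng et al. (2024) analyze mini-batch Cox losses. Our trade-off has a similar form, but concerns a penalty added to a fixed likelihood, and we determine it for all $m$ and $p$. The answer involves a quantity introduced by Paturi & Pudlák (2006) for circuit lower bounds. The proof separates the scales in a weighted least-squares problem, as in the layered least squares of Vavasis & Ye (1996).

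## 3 NEUTRAL SURVIVAL DISTILLATION

### 3.1 Student model and teacher report

Let $\mathcal I_j=(s_{j-1},s_j]$, $j\le J$, be the baseline pieces and $\mathcal J_k=(\tau_{k-1},\tau_k]$, $k\le K$, the comparison intervals. Both partition $(0,\tau]$. Write $d_j=|\mathcal I_j|$, and define
$$O_{kj}=|\mathcal J_k\cap\mathcal I_j|,\qquad \mathcal V=\text{row space of }O .$$

A student $\vartheta=(\theta,\lambda)$ has hazard $\lambda_jr_\theta(x)$ on $\mathcal I_j$, with $\lambda_j>0$. Each $r_\theta$ is bounded above and away from zero, and equals one at a reference profile. The target law has parameter $\vartheta_0=(\theta_0,\lambda_0)$, and we write $r_0=r_{\theta_0}$.

The censoring time $C\in(0,\tau]$ is independent of the event time $T$ given $X$. A record is $Z=(Y,\Delta,X)$, with $Y=T\wedge C$ and $\Delta=\mathbb I\{T\le C\}$. Its exposures are $E_j=|(0,Y]\cap\mathcal I_j|$, and we assume $\mathbb E E_J>0$. With $d_{\rm I}(a,b)=a\log(a/b)-a+b$, the expected negative log-likelihood $R$ satisfies
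$$R(\vartheta)-R(\vartheta_0)=\sum_j\mathbb E\big[E_j\,d_{\rm I}\{\lambda_{0j}r_0(X),\lambda_jr_\theta(X)\}\big].\tag{1}$$

The teacher $\vartheta^e=(\theta^e,\lambda^e)$ is seen only through its survival probabilities at $\tau_1,\dots,\tau_K$. This *report* is equivalent to the pair $(r^e,O\lambda^e)$, where $r^e=r_{\theta^e}$. Thus $\mathcal V$ is the space of linear functionals of the baseline that the report reveals. The teacher is *calibration-shifted* if $r^e=r_0$.

Our negative results need only the *two-group model*, in which $X\in\{0,1\}$ and $r_\theta(x)=e^{\beta x}$. Any method intended for general students must handle this case.

### 3.2 Distillation criteria and neutrality

The population BayCSD fit minimizes $R+\eta Q$, where $\eta>0$ and
$$Q(\vartheta)=\mathbb E\sum_kW_k\,D_{\rm KL}\big\{\mathrm{Bern}(p_k^e)\,\|\,\mathrm{Bern}(p_k(\vartheta))\big\}.\tag{2}$$
Here $p_k(\vartheta)=1-\exp\{-r_\theta(X)(O\lambda)_k\}$ and $p_k^e=p_k(\vartheta^e)$. The mask $W_k$ indicates that $Y\ge\tau_k$ or that an event is observed in $\mathcal J_k$.

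**Proposition 1 (Agreement can be reversed).** *Take any partitions and two equally likely groups, with $C=\tau$ in group 0 and $C=t_1<\tau_1$ in group 1. Let the target be $(\beta_0,\varepsilon\lambda_0)$ and the teacher $(\beta_0,c\varepsilon\lambda_0)$. For fixed $c,\eta>0$, the minimizers of $R+\eta Q$ under (2) satisfy*
$$e^{\beta^\star}\longrightarrow e^{\beta_0}\,\frac{1+\eta}{1+\eta c}\qquad(\varepsilon\downarrow0).$$

For rare events with $c=1.5$ and $\eta=10$, a hazard ratio of 1.3 shared by teacher and target becomes 0.89.

To see what a repair requires, we allow a much wider class. A *criterion of type $(m,p)$* is
$$Q(\vartheta;\vartheta^e)=\inf_\zeta\ \mathbb E\,q(Z_1,\dots,Z_m;\vartheta,\zeta,\vartheta^e),\tag{3}$$
where the records are independent and $\zeta$ has dimension at most $p$. The sample version $Q_n$ averages $q$ over ordered $m$-tuples of distinct subjects.

The kernel $q$ is nonnegative, uses the teacher only through its report, and vanishes for a suitable $\zeta$ when the student equals the teacher. It may not depend on the law of $(X,C)$. A criterion is *regular* if it also meets the smoothness conditions of Appendix A.1. Type $(1,0)$ already includes every subject-level mask with every smooth divergence. Type $(m,0)$ includes mini-batch losses with batch size $m$.

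**Definition.** A criterion is *neutral* if every minimizer of $R+\eta Q$ has $r_\theta(X)/r_0(X)$ almost surely constant, for every law of $(X,C)$, every calibration-shifted teacher, and every $\eta>0$.

Ignoring the teacher is neutral, so we must also record what is borrowed. In the two-group model, a *design* is a law $\pi_{xj}=P(X=x,C=s_j)$ on $\{0,1\}\times\{s_1,\dots,s_J\}$ with all entries positive. Put
$$H=\nabla^2R(\vartheta_0),\qquad G=\nabla^2_\vartheta Q(\vartheta_0;\vartheta_0).$$
When the teacher's baseline is $\lambda_0+\epsilon v$ and its risk function is correct, the fit is $\vartheta_0+\epsilon\dot\vartheta(v)+o(\epsilon)$, where
$$\dot\vartheta(v)=(\dot\beta(v),\dot\lambda(v))=(H+\eta G)^{-1}\eta G\,(0,v).\tag{4}$$
We say that the criterion *borrows* $\mathcal W=\operatorname{range}(G_{\lambda\lambda})$. A shift $v$ moves the fit to first order exactly when $v\notin\mathcal W^\perp$. Appendix B.1 proves (4), and shows that $\mathcal W$ lies in $\mathcal V$ and does not depend on the design. BayCSD borrows all of $\mathcal V$.

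### 3.3 Two neutral criteria

**Completion.** The first criterion compares the student with the closest continuous-time teacher that is consistent with the report:
$$Q_n^{\rm com}(\vartheta)=\min_{\ell\ge0,\ O\ell=O\lambda^e}\ \frac1n\sum_{i,j}E_{ij}\,d_{\rm I}\{\ell_jr^e(X_i),\lambda_jr_\theta(X_i)\}.\tag{5}$$
The sum is the fine-grid limit of BayCSD (Anonymous, 2027, Proposition 2). The minimization is an I-projection (Csiszár, 1975), and is a convex problem in at most $J$ variables. The criterion has type $(1,J-\operatorname{rank}O)$ and can replace $Q_n$ in the BayCSD generalized posterior.

**Relay.** The second criterion replaces auxiliary parameters with additional subjects. A vector is *$m$-sparse* if it has at most $m$ nonzero entries. The *outer dimension* $D_m(\mathcal W)$ is the least number of $m$-sparse vectors whose span contains $\mathcal W$.

Given $\mathcal W\subseteq\mathcal V$, take a smallest such family $(\alpha_l)$, with supports $S_l$ and span $\mathcal U$. Put $\ell=\Pi_{\mathcal W}\lambda^e+\zeta$ with $\zeta\in\mathcal U\cap\mathcal W^\perp$. The orthogonal projection $\Pi_{\mathcal W}\lambda^e$ is determined by the report. For each $l$, assign distinct subjects $i=i(l,j)\le m$ to the pieces $j\in S_l$. With $\rho=r_\theta/r^e$, define
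$$q^{\rm rel}=\sum_l\Big\{\prod_{j\in S_l}E_{ij}\,r^e(X_i)\Big\}\Big\{\sum_{j\in S_l}\alpha_{lj}\big(\lambda_j\rho(X_i)-\ell_j\big)\Big\}^2 .\tag{6}$$
Each piece is thus represented by a subject from its own risk set. The criterion has type $(m,D_m(\mathcal W)-\dim\mathcal W)$.

**Proposition 2 (Exact neutrality).** *Both criteria are neutral for every family of risk functions, including neural networks. In the two-group model both are regular, completion borrows $\mathcal V$, and relay borrows $\mathcal W$.*

### 3.4 Statistical properties of neutral borrowing

Our main result is that the relay criterion cannot be improved.

**Theorem 1 (The threshold for neutrality).** *Fix any two partitions, a target $\vartheta_0$ in the two-group model, and a subspace $\mathcal W\subseteq\mathcal V$. A regular neutral criterion of type $(m,p)$ that borrows $\mathcal W$ exists if and only if*
$$p\ \ge\ D_m(\mathcal W)-\dim\mathcal W.\tag{7}$$
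*If a regular criterion of type $(m,p)$ borrows $\mathcal W$ and violates (7), then for Lebesgue-almost every design and every $\eta>0$ there is a shift $v$ with $\dot\beta(v)\ne0$.*

The failure therefore occurs with arbitrarily light censoring and arbitrarily small miscalibration. It also occurs at $\beta_0=0$, where a covariate that affects only follow-up is reported as a risk factor.

For $K=1$, the space $\mathcal V$ is spanned by $d=(d_j)$. This vector has full support, so $D_m(\mathcal V)=\lceil J/m\rceil$, and (7) becomes
$$m(p+1)\ge J .$$
In this case $\dot\beta(v)$ depends only on $d^\top v$. Uniform rescaling of the teacher's hazard, $v=\lambda_0$, is then enough to cause the failure.

We next measure its size for $K=1$ and $v=\lambda_0$. Let $\mu_{xj}=\lambda_je^{\beta x}\,\mathbb E[\mathbb I\{X=x\}E_j]$ be the events per subject that the student predicts in group $x$ and piece $j$. Let $\bar x_j$ be group 1's true share of the observed events in piece $j$. The total prediction and its log-rank excess in group 1 are
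$$\mu=\sum_{x,j}\mu_{xj},\qquad \phi=\sum_j\{\mu_{1j}-\bar x_j(\mu_{0j}+\mu_{1j})\}.$$
Define $\delta(\pi)=\lim_{\eta\downarrow0}\dot\phi/\dot\mu$, with dots denoting derivatives in $\epsilon$ as in (4). This is the number of events wrongly attributed to the covariate per event borrowed from the teacher.

**Theorem 2 (Exact minimax misattribution).** *Let $K=1$, and let $\omega_{(1)}\ge\dots\ge\omega_{(J)}$ be the ordered values of $\omega_j=d_j\lambda_{0j}/d^\top\lambda_0$. Over regular criteria of type $(m,p)$ that borrow $\mathcal V$,*
$$\min_q\ \sup_\pi|\delta(\pi)|=\frac12\sum_{j>m(p+1)}\omega_{(j)}.$$

Neutrality also matters without population shift, because sampling error in the teacher's baseline acts as a random calibration shift.

**Proposition 3 (Recovery of pooled information).** *Fix a design in the two-group model. Let the teacher be the maximum likelihood estimator from $n_e$ further subjects with the target law, where $n_e/n\to\eta_0\in(0,\infty)$. Let $\hat\vartheta$ be a consistent local minimizer of $R_n+\eta Q_n$, where $R_n$ is the average negative log-likelihood and the criterion is regular.*

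*(a) If $\hat\beta$ has the asymptotic variance of the pooled maximum likelihood estimator, then $\dot\beta\equiv0$. Hence, if (7) fails, then for almost every design no $\eta$ attains pooled precision.*

*(b) For completion with $\eta=\eta_0$, both $\hat\beta$ and $O\hat\lambda$ are within $o_P(n^{-1/2})$ of their pooled counterparts. The asymptotic covariance of $\sqrt n(\hat\vartheta-\vartheta_0)$ is $(H+\eta G)^{-1}$.*

The matrix $(H+\eta G)^{-1}$ is the inverse curvature that governs the local spread of the generalized posterior. In (b), that spread therefore matches the sampling variability, once the teacher's training sample is counted as random.

## 4 WORKED EXAMPLES

### 4.1 Subject-level masks

$D_1(\mathcal W)$ is the number of coordinates on which $\mathcal W$ is not identically zero. A neutral criterion of type $(1,0)$ can therefore borrow only those baseline rates that the report determines individually. If $\operatorname{rank}O<J$, no choice of mask or divergence makes BayCSD neutral while it borrows the whole report. Since $D_1(\mathcal V)=J$, completion uses the fewest auxiliary parameters possible at $m=1$.

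### 4.2 An annual teacher and a monthly student

Take a one-year horizon, twelve equal pieces, and a constant true baseline. Theorems 1 and 2 give the following values.

| Subjects per term, $m$ | 1 | 2 | 3 | 4 | 6 | 12 |
|---|---|---|---|---|---|---|
| Fewest auxiliary parameters for neutrality | 11 | 5 | 3 | 2 | 1 | 0 |
| Minimax misattribution with $p=0$ | 11/24 | 5/12 | 3/8 | 1/3 | 1/4 | 0 |

### 4.3 The kidney–pancreas partitions

The transplant study of Anonymous (2027) has baseline cuts at 7, 14, 30, 60, 90, 180, and 270 days. Its twelve comparison intervals each last $365.25/12$ days.

Months 4, 7, and 10 lie inside single pieces and reveal $\lambda_6,\lambda_7,\lambda_8$. Months 3 and 2 then reveal $\lambda_5$ and $\lambda_4$. Month 1 adds only $7\lambda_1+7\lambda_2+16\lambda_3$. Hence $\dim\mathcal V=6$, and $D_m(\mathcal V)=8,7,6$ for $m=1,2,3$.

The minimal neutral types that borrow $\mathcal V$ are $(1,2)$, $(2,1)$, and $(3,0)$. Without auxiliary parameters, neutral borrowing of 30-day risk requires examining three recipients at a time.

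## 5 DISCUSSION

Letting the student resolve time more finely than its teacher has a cost. To keep calibration error out of the hazard ratios, a criterion must either fit the missing temporal detail or compare subjects from different risk sets. Theorem 1 gives the exact exchange between these options. Completion is the simpler remedy, as it adds only a small convex problem.

The lower bound concerns smooth nonnegative penalties added to the target likelihood. It does not cover two-stage recalibration or weights estimated from the whole cohort. The neutrality guarantees are population statements for a correctly specified proportional-hazards student. The worst case in Theorem 2 uses very uneven follow-up, and we have not measured the distortion on clinical data.

## A METHOD DETAILS

### A.1 Regularity conditions

In the two-group model, a criterion is regular at $\vartheta_0$ if the following hold.

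1. The kernel is nonnegative and depends on $\vartheta^e$ only through the report. For some continuous $\zeta(\cdot)$, we have $q(\,\cdot\,;\vartheta,\zeta(\vartheta),\vartheta)\equiv0$ for all $\vartheta$ near $\vartheta_0$.
2. Near the point $(\vartheta_0,\zeta(\vartheta_0),\vartheta_0)$, the kernel is $C^2$ in $(\vartheta,\zeta,\vartheta^e)$. It and its first two derivatives are bounded there, uniformly in the records.
3. For every design, $\nabla^2_\zeta\,\mathbb Eq\succ0$ at that point. Nearby, the minimum over $\zeta$ in $Q$ and $Q_n$ is taken on the local branch through it.

The branch requirement is automatic when $q$ is convex in $\zeta$, and condition 3 is empty when $p=0$. The kernel is allowed to depend on $\vartheta_0$.

### A.2 Curvature of the three criteria

Conditions 1 and 2 are immediate for (2), (5), and (6). For completion, write $\ell=\Pi_{\mathcal V}\lambda^e+\zeta$ with $\zeta\in\ker O$, and take $\zeta(\vartheta)=\Pi_{\ker O}\lambda$. For relay, take $\zeta(\vartheta)=\Pi_{\mathcal U\cap\mathcal W^\perp}\lambda$. Both kernels are convex in $\zeta$. Below, $w$ and $z$ denote increments of $\lambda$ and $\zeta$.

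*BayCSD.* Each term of (2) has positive curvature in $(O\lambda)_k$. So $G_{\lambda\lambda}=O^\top\Gamma O$ with $\Gamma$ positive diagonal, and the range is $\mathcal V$.

*Completion.* By comparison with (1), the Hessian form at an increment $(h,z)$ of $(\vartheta,\zeta)$ is $\{h-(0,z)\}^\top H\{h-(0,z)\}$. This is positive definite in $z$. Minimizing over $z$ gives
$$G=H\Pi,\tag{8}$$
where $\Pi$ is the $H$-orthogonal projection with kernel $\{0\}\times\ker O$. Thus $\ker G_{\lambda\lambda}=\ker O$, and the range is $\mathcal V$.

*Relay.* With $\beta$ fixed, the Hessian form is $\sum_lc_l\{\alpha_l^\top(w-z)\}^2$ with all $c_l>0$. It is positive definite in $z\in\mathcal U\cap\mathcal W^\perp$. Its minimum over $z$ is zero exactly when $w\in\mathcal U^\perp+(\mathcal U\cap\mathcal W^\perp)=\mathcal W^\perp$. So the range is $\mathcal W$.

## B STATISTICAL PROPERTIES AND PROOFS

### B.1 Local setup

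Fix a regular criterion in the two-group model. For the lower bounds we may take $p=\dim\zeta$. Let $\Lambda=\operatorname{diag}(\lambda_0)$, $\nu_j=P(\Delta=1,Y\in\mathcal I_j)$, and $a_{xj}=P(T\in\mathcal I_j\mid X=x)$. Then
$$\bar x_j(\pi)=\frac{a_{1j}\sum_{i\ge j}\pi_{1i}}{\sum_xa_{xj}\sum_{i\ge j}\pi_{xi}}.\tag{9}$$
Differentiating (1) gives $H_{\beta\beta}=\sum_j\nu_j\bar x_j$, $H_{\beta\lambda_j}=\nu_j\bar x_j/\lambda_{0j}$, and $H_{\lambda\lambda}=\operatorname{diag}(\nu_j/\lambda_{0j}^2)$. Hence $u=(1,-\Lambda\bar x)$ satisfies
$$Hu=(\iota,0),\qquad \iota=\sum_j\nu_j\bar x_j(1-\bar x_j)>0,\tag{10}$$
and $H\succ0$.

**Response to a shift.** By conditions 2 and 3 and the implicit function theorem, $\nabla_\vartheta Q$ is $C^1$ near $(\vartheta_0,\vartheta_0)$. Since $Q\ge0$ and $Q(\vartheta;\vartheta)=0$, this gradient vanishes whenever $\vartheta=\vartheta^e$. Differentiating that identity shows that its derivative in $\vartheta^e$ is $-G$. Also $G\succeq0$.

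Any point whose objective value is at most that of $\vartheta^e$ has $R(\vartheta)\le R(\vartheta^e)$. By (1), such points tend to $\vartheta_0$ as $\vartheta^e\to\vartheta_0$. The objective is strictly convex near $\vartheta_0$, so its global minimizer is its unique local stationary point. Implicit differentiation gives (4).

**Dependence on the design.** Let $\sigma$ range over the possible values of $(X_i,C_i)_{i\le m}$. Each has probability $\pi^\sigma$, a monomial of degree $m$. Let $M_\sigma$ be the Hessian of $\mathbb E(q\mid\sigma)$ in $(\beta,\lambda,\zeta)$ at the point in condition 2. It does not depend on $\pi$. It is positive semidefinite, because a nonnegative function vanishes at that point. Then
$$h^\top Gh=\min_z\sum_\sigma\pi^\sigma(h,z)^\top M_\sigma(h,z).\tag{11}$$

Let $\mathcal K=\{(w,z):M_\sigma(0,w,z)=0\text{ for all }\sigma\}$. By (11), $G_{\lambda\lambda}w=0$ exactly when $(w,z)\in\mathcal K$ for some $z$. That $z$ is unique by condition 3. So $\mathcal W$ does not depend on $\pi$, and $\dim\mathcal K=J-\dim\mathcal W$.

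If $Ow=0$, then $\vartheta_0+\epsilon(0,w)$ has the same report as $\vartheta_0$. Thus $Q(\vartheta_0+\epsilon(0,w);\vartheta_0)=0$ for small $\epsilon$, which gives $G_{\lambda\lambda}w=0$. Hence $\mathcal W\subseteq\mathcal V$.

**A necessary identity.** Let the rows of a matrix $P$ form a basis of $\mathcal W$. Let $w(\pi)$ minimize $w\mapsto(1,w)^\top G(1,w)$. The minimizers form a coset of $\mathcal W^\perp$, so $Pw(\pi)$ is well defined.

**Lemma 1.** *If $\dot\beta\equiv0$ at a design $\pi$ for some $\eta>0$, then*
$$Pw(\pi)=-P\Lambda\bar x(\pi).\tag{12}$$

*Proof.* With $\dot\beta=0$, equation (4) reads $H\dot\vartheta=\eta G(0,v-\dot\lambda)$. The linear map $v\mapsto v-\dot\lambda(v)$ is injective, since $v=\dot\lambda$ forces $\dot\vartheta=0$ and so $v=0$. It is therefore onto. By (10),
$$0=\iota\dot\beta=u^\top H\dot\vartheta=\eta\,u^\top G(0,v-\dot\lambda)$$
for all $v$. So the $\lambda$-block of $Gu$ vanishes. This is the first-order condition for $-\Lambda\bar x$ to minimize $(1,w)^\top G(1,w)$. ∎

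### B.2 Reversal under the interval KL

We prove Proposition 1. Write the student's rates as $\varepsilon\lambda$, and consider $\varepsilon^{-1}\{R-\min R+\eta Q\}$.

In group 0, $\mathbb E(W_k\mid X=0)\to1$ for every $k$. In group 1, $W_k=0$ for $k\ge2$, and $W_1=\Delta$ has mean $O(\varepsilon)$. Moreover,
$$\varepsilon^{-1}D_{\rm KL}\{\mathrm{Bern}(1-e^{-\varepsilon a})\,\|\,\mathrm{Bern}(1-e^{-\varepsilon b})\}\to d_{\rm I}(a,b)$$
locally uniformly in $a,b>0$. So twice the scaled objective converges locally uniformly to
$$\Big[\sum_jd_j\,d_{\rm I}(\lambda_{0j},\lambda_j)+\eta\sum_kd_{\rm I}\{c(O\lambda_0)_k,(O\lambda)_k\}\Big]+\sum_j|\mathcal I_j\cap(0,t_1]|\,d_{\rm I}(\lambda_{0j}e^{\beta_0},\lambda_je^\beta).$$

The bracket is strictly convex in $\lambda$. Since $\sum_kO_{kj}=d_j$, its $j$th derivative at $\lambda=\kappa\lambda_0$ is $d_j\{1+\eta-(1+\eta c)/\kappa\}$. This vanishes at $\kappa=(1+\eta c)/(1+\eta)$. The last sum is nonnegative, and at this $\lambda$ it vanishes exactly when $e^\beta=e^{\beta_0}/\kappa$. The limit thus has a unique minimizer.

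The scaled objective is bounded at $(\beta_0,\lambda_0)$. By (1) and $Q\ge0$, its minimizers stay in a fixed compact subset of $\mathbb R\times(0,\infty)^J$ for small $\varepsilon$. They therefore converge to the minimizer of the limit. ∎

### B.3 Exact neutrality

We prove the part of Proposition 2 not covered by Appendix A.2. The argument holds the predicted events in each piece fixed, as in the Poisson form of the piecewise-exponential likelihood (Holford, 1980).

Let $r^e=r_0$ and $\bar E_j=\mathbb E[E_jr_0(X)]$. Let $X^{(1)},\dots,X^{(J)}$ be independent, with $X^{(j)}$ following the law of $X$ reweighted by $E_jr_0(X)/\bar E_j$. Given a student $(\theta,\lambda)$, put $L_j=\lambda_j\rho(X^{(j)})$. Homogeneity of $d_{\rm I}$ and independence of the records give
$$R(\vartheta)-R(\vartheta_0)=\sum_j\bar E_j\,\mathbb E\,d_{\rm I}(\lambda_{0j},L_j),\qquad \mathbb Eq^{\rm com}=\sum_j\bar E_j\,\mathbb E\,d_{\rm I}(\ell_j,L_j),$$
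$$\mathbb Eq^{\rm rel}=\sum_l\Big(\prod_{j\in S_l}\bar E_j\Big)\,\mathbb E\{\alpha_l^\top(L-\ell)\}^2 .$$

Each integrand is convex in $L$. Replace the student by $(\theta_0,\tilde\lambda)$ with $\tilde\lambda_j=\mathbb EL_j$. This replaces $L$ by its mean. By Jensen's inequality, neither criterion increases, whatever the value of $\ell$.

Since $d_{\rm I}(\lambda_{01},\cdot)$ is strictly convex, $R$ strictly decreases unless $\rho(X^{(1)})$ is almost surely constant. Because $E_1>0$, the laws of $X^{(1)}$ and $X$ have the same null sets. So $\rho(X)$ is almost surely constant at every minimizer. ∎

### B.4 Separating the censoring scales

The next lemma drives both lower bounds. Along suitable designs, $Pw(\pi)$ is determined in the limit by $\dim\mathcal W+p$ equations, each of which involves at most $m$ risk sets.

**Lemma 2.** *Let $N=\dim\mathcal W+p$. The map $\pi\mapsto Pw(\pi)$ is rational. Moreover, there are designs $\pi(t,\xi)$ for $t>0$ and $\xi\in(0,1)^J$, a constant matrix $B$, and polynomial maps $F(\xi)\in\mathbb R^{N\times N}$ and $g(\xi)\in\mathbb R^N$, such that:*

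1. *each row of $[F,g]$ depends on at most $m$ coordinates of $\xi$;*
2. *$F(\xi)$ is invertible for every $\xi\in(0,1)^J$;*
3. *as $t\downarrow0$, $\bar x(\pi(t,\xi))\to\xi$ and $Pw(\pi(t,\xi))\to By(\xi)$, where $y(\xi)=-F(\xi)^{-1}g(\xi)$.*

*Proof.* **Reduction to $N$ unknowns.** The functions $(1,w,z)^\top M_\sigma(1,w,z)$ and $Pw$ are unchanged when $(w,z)$ is translated by an element of $\mathcal K$. The complement $\mathcal K^\perp\subseteq\mathbb R^{J+p}$ has dimension $N$. In fixed coordinates $y$ on it, these functions become $y^\top A_\sigma y+2b_\sigma^\top y+\text{const}$ and $By$.

Here $A_\sigma\succeq0$ and $\bigcap_\sigma\ker A_\sigma=\{0\}$. Each quadratic is bounded below, so $b_\sigma\perp\ker A_\sigma$. By (11), $Pw(\pi)=By$, where $y$ is the unique solution of
$$\sum_\sigma\pi^\sigma(A_\sigma y+b_\sigma)=0.\tag{13}$$
Cramer's rule gives rationality.

**Choice of designs.** Equations (9) and (13) are unchanged when $\pi$ is rescaled. Up to normalization, set
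$$\pi_{1j}=t^{(m+1)^j}\,\xi_j/a_{1j},\qquad \pi_{0j}=t^{(m+1)^j}(1-\xi_j)/a_{0j}.$$
By (9), $\bar x_j\to\xi_j$.

If $\sigma$ has censoring times $s_{j_1},\dots,s_{j_m}$, the power of $t$ in $\pi^\sigma$ is $\sum_i(m+1)^{j_i}$. Its base-$(m+1)$ expansion determines the multiset $\{j_1,\dots,j_m\}$. Grouping equal powers $n_1<n_2<\cdots$ turns (13) into
$$\sum_lt^{n_l}\{A_l(\xi)y+b_l(\xi)\}=0.\tag{14}$$
Each pair $(A_l,b_l)$ is polynomial in the at most $m$ coordinates of $\xi$ named by its multiset. It is a combination of fixed pairs $(A_\sigma,b_\sigma)$ with positive weights. So $\ker A_l(\xi)$ does not depend on $\xi$, and it is orthogonal to $b_l(\xi)$.

**The limiting system.** Put
$$\mathcal N_0=\mathbb R^N,\qquad \mathcal N_l=\mathcal N_{l-1}\cap\ker A_l,\qquad \mathcal Z_l=\mathcal N_{l-1}\cap\mathcal N_l^\perp .$$
The last $\mathcal N_l$ is $\{0\}$, so bases of the spaces $\mathcal Z_l$ together contain $N$ vectors.

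For each basis vector $f$ of $\mathcal Z_l$, multiply (14) by $t^{-n_l}f^\top$. The terms before the $l$th vanish, because $f\in\mathcal N_{l-1}$. The later terms carry a positive power of $t$. We obtain $N$ equations
$$\{F(\xi)+O(t)\}\,y+g(\xi)+O(t)=0,$$
in which the row of $[F,g]$ belonging to $f$ is $f^\top[A_l(\xi),b_l(\xi)]$. This proves claim 1.

**Invertibility.** Suppose $F(\xi)y=0$ and $y\in\mathcal N_{l-1}$. Write $y=f+y'$ with $f\in\mathcal Z_l$ and $y'\in\mathcal N_l$. Then $0=f^\top A_ly=f^\top A_lf$, so $f\in\ker A_l$. Thus $f\in\mathcal N_l\cap\mathcal N_l^\perp=\{0\}$, and $y\in\mathcal N_l$. By induction $y=0$, which proves claim 2. Claim 3 follows by continuity of matrix inversion. ∎

### B.5 The threshold

We prove Theorem 1. Sufficiency is Proposition 2.

For the converse, suppose that (12) holds on a set of designs of positive measure. Both sides are rational in $\pi$, so it holds for all designs. Taking the limit in Lemma 2 gives
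$$By(\xi)=-P\Lambda\xi\qquad\text{for all }\xi\in(0,1)^J.\tag{15}$$

Differentiate $F(\xi)y(\xi)+g(\xi)=0$ at any point $\xi^0$. This gives $F(\xi^0)\,Dy(\xi^0)=-\Psi$, where $\Psi$ is the Jacobian at $\xi^0$ of the map $\xi\mapsto F(\xi)y(\xi^0)+g(\xi)$. By claim 1, each of the $N$ rows of $\Psi$ is $m$-sparse. Differentiating (15) now yields
$$P=B\,F(\xi^0)^{-1}\,\Psi\Lambda^{-1}.$$
Since $\Lambda$ is diagonal, the rows of $\Psi\Lambda^{-1}$ are also $m$-sparse. Their span contains the rows of $P$. Hence $D_m(\mathcal W)\le N=\dim\mathcal W+p$, which is (7).

So if (7) fails, then (12) fails for almost every design. At each such design, Lemma 1 shows that $\dot\beta\not\equiv0$ for every $\eta>0$. By (4), the fitted $\beta$ then differs from $\beta_0$ for some calibration-shifted teacher, and the criterion is not neutral. ∎

### B.6 Minimax misattribution

We prove Theorem 2. Take $P=d^\top$. Then $G_{\lambda\lambda}=\gamma\,dd^\top$ with $\gamma>0$, and $G_{\lambda\beta}=-G_{\lambda\lambda}w(\pi)$.

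Direct differentiation gives $\dot\phi=\iota\dot\beta=u^\top H\dot\vartheta$ and $\dot\mu=(0,\lambda_0)^\top H\dot\vartheta$. By (4), $H\dot\vartheta=\eta G(0,\lambda_0)+O(\eta^2)$. Therefore
$$\dot\phi=-\eta\gamma\,(d^\top\lambda_0)\,d^\top\{w(\pi)+\Lambda\bar x\}+O(\eta^2),\qquad \dot\mu=\eta\gamma\,(d^\top\lambda_0)^2+O(\eta^2),$$
and
$$\delta(\pi)=-\frac{d^\top w(\pi)}{d^\top\lambda_0}-\sum_j\omega_j\bar x_j.\tag{16}$$

**Lower bound.** Here $N=p+1$. By Lemma 2, $\delta(\pi(t,\xi))\to\chi(\xi)-\sum_j\omega_j\xi_j$, where $\chi$ depends only on a set $S$ of at most $m(p+1)$ coordinates. Fix those coordinates. Let the others all tend to 0, and then all tend to 1. The two limits differ by $\sum_{j\notin S}\omega_j$. Hence
$$\sup_\pi|\delta(\pi)|\ge\tfrac12\sum_{j\notin S}\omega_j\ge\tfrac12\sum_{j>m(p+1)}\omega_{(j)}.$$

**Upper bound.** If $m(p+1)\ge J$, the relay criterion gives $\delta=0$. Otherwise, let $S$ index the $m(p+1)$ largest weights, and split it into blocks $S_0,\dots,S_p$ of size $m$. Take $\zeta_1,\dots,\zeta_p$ free, and put
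$$\zeta_0=d^\top\lambda^e-\sum_{l\ge1}\zeta_l-\frac{\rho(0)+\rho(1)}2\sum_{j\notin S}d_j\lambda_j .$$
With subjects assigned as in (6), define
$$q=\sum_{l=0}^p\Big\{\prod_{j\in S_l}E_{ij}\,r^e(X_i)\Big\}\Big\{\sum_{j\in S_l}d_j\lambda_j\rho(X_i)-\zeta_l\Big\}^2 .$$
The calculation in Appendix A.2 shows that this criterion is regular and borrows $\mathcal V$.

Under the reweighting of Appendix B.3, $X^{(j)}$ is Bernoulli with mean $\bar x_j$. Up to variance terms free of $(w,z)$, the Hessian form at $(1,w,z)$ is therefore a positive combination of the squares of
$$\sum_{j\in S_l}d_j(w_j+\lambda_{0j}\bar x_j)-z_l,\qquad l=0,\dots,p,$$
where $z_0=-\sum_{l\ge1}z_l-\sum_{j\notin S}d_j(w_j+\lambda_{0j}/2)$. These $p+1$ quantities can vanish together, so they do at any minimizer. Summing them gives
$$-d^\top w(\pi)=\sum_{j\in S}d_j\lambda_{0j}\bar x_j+\tfrac12\sum_{j\notin S}d_j\lambda_{0j}.$$
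By (16), $\delta=\sum_{j\notin S}\omega_j(\tfrac12-\bar x_j)$. Its absolute value is at most $\tfrac12\sum_{j\notin S}\omega_j$. ∎

### B.7 Recovery of pooled information

We prove Proposition 3. Let $\hat\vartheta^t$ be the target-only maximum likelihood estimator and $\hat\vartheta^e$ the teacher. With probability tending to one, $\nabla R_n(\hat\vartheta^t)=0$ and, by condition 1, $\nabla_\vartheta Q_n(\hat\vartheta^e;\hat\vartheta^e)=0$.

The second derivatives of the kernel are bounded and continuous in the parameters, so their U-statistics converge locally uniformly. By condition 3, the same holds for the Hessian of $Q_n$, which is a Schur complement. Taylor expansion of the stationarity equation gives
$$0=\{H+o_P(1)\}(\hat\vartheta-\hat\vartheta^t)+\eta\{G+o_P(1)\}(\hat\vartheta-\hat\vartheta^e).$$

Put $\mathcal T=(H+\eta G)^{-1}\eta G$, $\kappa=\eta_0/(1+\eta_0)$, and $\hat D=\hat\vartheta^e-\hat\vartheta^t$. Then $\hat\vartheta=\hat\vartheta^t+\mathcal T\hat D+o_P(n^{-1/2})$. The same expansion of the pooled likelihood gives $\hat\vartheta^{\rm pool}=\hat\vartheta^t+\kappa\hat D+o_P(n^{-1/2})$. Hence
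$$\hat\vartheta=\hat\vartheta^{\rm pool}+(\mathcal T-\kappa I)\hat D+o_P(n^{-1/2}).\tag{17}$$

On the $\sqrt n$ scale, $\hat\vartheta^t$ and $\hat\vartheta^e$ are independent and asymptotically normal, with covariances $H^{-1}$ and $H^{-1}/\eta_0$. So $\hat D$ has a positive definite limiting covariance. As in Hausman (1978), its limiting covariance with $\hat\vartheta^{\rm pool}$ is $\{\kappa/\eta_0-(1-\kappa)\}H^{-1}=0$.

**(a)** By (17), $\hat\beta$ has the pooled asymptotic variance only if the $\beta$-row of $\mathcal T$ is $(\kappa,0)$. By (4), this forces $\dot\beta\equiv0$. The second claim follows from Theorem 1.

**(b)** By (8), at $\eta=\eta_0$ we have $\mathcal T=(I+\eta\Pi)^{-1}\eta\Pi=\kappa\Pi$. So $\mathcal T-\kappa I$ has range $\{0\}\times\ker O$, and (17) gives the claims for $\hat\beta$ and $O\hat\lambda$. Finally, $GH^{-1}G=H\Pi^2=G$, so the asymptotic covariance is
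$$(H+\eta G)^{-1}\Big(H+\frac{\eta^2}{\eta_0}GH^{-1}G\Big)(H+\eta G)^{-1}=(H+\eta G)^{-1}.\qquad∎$$
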